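# Which Causal Structures Can Be Confused under Adjacency-Faithfulness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Causal Faithfulness Condition, two DAGs can account for the same distribution only if they are Markov equivalent. Conservative causal inference retains just one part of that condition, Adjacency-Faithfulness. We ask which pairs of DAGs can then account for the same distribution. For positive discrete distributions we give a condition on the number of states of each variable that is sufficient on every skeleton, and necessary on every skeleton without cycles of length three or four.

Our main result classifies, on arbitrary skeletons, the pairs of Gaussian DAG models that can be confused through a single coincidence among the parameters, that is, in codimension one. This happens exactly when both lie in a common DAG model with one more edge and they disagree about at least two unshielded triples. Outside a set of codimension two, an Adjacency-Faithful Gaussian distribution leaves at most two equivalence classes open. We also bound from below the number of coincidences needed to confuse any given pair.

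## 1 MOTIVATION: EQUIVALENCE WITHOUT FAITHFULNESS

A causal hypothesis about a finite set $V$ of variables can be written as a directed acyclic graph (DAG), with an arrow to each variable from each of its direct causes. The undirected graph of adjacencies is the *skeleton* of the DAG. The Conservative PC (CPC) algorithm of Ramsey, Spirtes and Zhang (2006) connects the hypothesis to a distribution through two assumptions.

**Causal Markov Condition**: Given its parents, each variable is independent of its other non-descendants.

**Adjacency-Faithfulness**: No conditioning set makes two adjacent variables independent.

We say that a distribution *fits* a DAG if both hold.

**Definition 1 (Confusability).** *Two DAGs are* **confusable** *in a family of distributions if some member of the family fits both.*

A distribution that fits a DAG determines its skeleton, so we only compare DAGs $G$ and $G'$ with a common skeleton. A path $\langle x,y,z\rangle$ with non-adjacent endpoints is an *unshielded triple*. It is a *collider* if it is oriented $x\to y\leftarrow z$. We call it *disputed* if it is a collider in exactly one of $G$ and $G'$.

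Write $G\le G^+$ if every d-separation of $G^+$ holds in $G$. Two DAGs are *(Markov) equivalent* if they have the same d-separations. We need three known facts.

**Proposition 1 (Verma and Pearl 1990).** *Two DAGs are equivalent if and only if they have the same skeleton and no disputed triple.*

**Proposition 2 (see Spirtes et al. 2000).** *Any two non-adjacent variables are d-separated by some set. A set that d-separates the endpoints of an unshielded triple omits the middle variable if the triple is a collider, and contains it otherwise.*

**Proposition 3 (Chickering 2002, Theorem 4).** *If $G\le G^+$, there is a sequence of DAGs from $G$ to $G^+$ in which each step either adds an edge or reverses an edge without changing the equivalence class.*

Under full Faithfulness, Proposition 1 says which hypotheses can share a distribution. Ramsey et al. noticed that more can do so under Adjacency-Faithfulness. If dependence fails to be transitive along $x\to y\to z$, the distribution may fit $x\to y\leftarrow z$ as well. CPC marks such a triple as unfaithful, and its output, an *e-pattern*, allows both readings. This raises the question of the present paper: *what takes the place of Proposition 1?*

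The e-pattern does not answer it, since it can represent DAGs to which the distribution is not Markov (Spirtes and Zhang 2014). The question also matters for other methods. If a distribution fits $G$, every DAG to which it is Markov contains the skeleton of $G$, so the DAGs it fits are exactly its sparsest Markov DAGs. Confusable pairs that are not equivalent are therefore the ties that the sparsest Markov representation assumption has to exclude when Adjacency-Faithfulness holds (Raskutti and Uhler 2018; see also Teh et al. 2024).

The closest earlier work concerns the geometry of Gaussian models. Uhler et al. (2013) studied the hypersurfaces on which Faithfulness fails. Evans (2020) examined how distinct DAG models touch where edges vanish. Drton et al. (2024) added one independence to a DAG model, decomposed the result by factoring a determinant, and characterized when it is a union of smaller DAG models. We borrow their use of factorization, and the idea of expanding around diagonal covariance matrices from Evans. Our subject is the components on which no edge disappears, and we determine which rival DAGs they can support.

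## 2 HOW DISCRETE MODELS ARE CONFUSED

The non-transitive chain needs a middle variable with at least three states. For a binary middle variable it is ruled out by weak transitivity (Pearl 1988). The state count generalizes as follows. For each variable $y$, let $A_y$ be the set of its parents in $G$ only, $B_y$ the set of its parents in $G'$ only, and $C_y$ the set of its parents in both. Put

$$
\delta(y)=1+\max(|A_y|,|B_y|)+\mathbf 1[C_y\neq\emptyset].
$$

**Theorem 1 (Number of states).** *Let $G$ and $G'$ have the same skeleton, and let each variable $y$ have $k_y\ge2$ states. If $k_y\ge\delta(y)$ for every $y$, then $G$ and $G'$ are confusable among strictly positive distributions. If the skeleton has no cycle of length three or four, the converse holds.*

*Proof.* For sufficiency, let $y$ take values $t_y\in\{0,\dots,k_y-1\}$. For $1\le i<k_y$, let $h_i$ be the Helmert contrast, with $h_i(t)=1$ for $t<i$, $h_i(i)=-i$, and $h_i(t)=0$ for $t>i$. Each $h_i$ sums to zero, and $h_ih_j=h_i$ when $i<j$. Hence every nonempty product of contrasts with distinct indices sums to zero.

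At each $y$, number the members of $A_y$ consecutively from 1, and separately do the same for $B_y$. Let $i(y,x)$ be the number given to $x$. For an edge whose direction differs in the two DAGs, put
$$\phi_{xy}=\phi_{yx}=h_{i(x,y)}(t_x)\,h_{i(y,x)}(t_y).$$
For an edge $x\to y$ common to both, put $\phi_{xy}=h_1(t_x)h_{k_y-1}(t_y)$. In this case the index $k_y-1$ exceeds all the numbers $i(y,\cdot)$. For small $\varepsilon>0$ define

$$
p(t)=\prod_{y\in V}\Bigg[\frac1{k_y}\Big(1+\varepsilon\sum_{x\in C_y}\phi_{xy}\Big)\prod_{x\in A_y}(1+\varepsilon\phi_{xy})\Bigg].
$$

The bracket for $y$ is positive, depends only on $y$ and its parents in $G$, and sums to one over $t_y$. So $p$ is a positive distribution Markov to $G$. Replacing every $A_y$ by $B_y$ leaves the product unchanged, because each reversed edge still occurs once. So $p$ is also Markov to $G'$.

Each $\phi_{xy}$ sums to zero in either argument. The marginal on a set $W$ is therefore proportional to $1+\varepsilon\sum\phi_{xy}+O(\varepsilon^2)$, with the sum over edges inside $W$. Let $x,y\in W$ be adjacent. A log odds ratio between them, given the rest of $W$, equals $\varepsilon$ times a mixed difference of $\phi_{xy}$, plus $O(\varepsilon^2)$. Some such difference is nonzero, since $\phi_{xy}$ is a product of two nonconstant functions. Thus Adjacency-Faithfulness holds for small $\varepsilon$.

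For necessity, let a positive $p$ fit both DAGs, and fix $y$. Let $x\in A_y$, and let $w$ be any other parent of $y$ in $G$. As there are no short cycles, $x$ and $w$ are non-adjacent and $y$ is their only common neighbor. No factor in the $G'$-factorization of $p$ involves both. In the $G$-factorization only $p(t_y\mid t_{\mathrm{pa}(y)})$ does. Hence the logarithm of this conditional has zero mixed differences in $t_x$ and $t_w$. In other words, changing the value of $x\in A_y$ multiplies the conditional by a function of $t_y$ that does not depend on the other parents.

By Adjacency-Faithfulness the conditional depends on every parent. If $C_y\ne\emptyset$, choose $w\in C_y$ and a parent configuration $s$ at which some change of $w$ alters the conditional, and put $I=A_y\cup\{w\}$. Otherwise choose any $s$ and put $I=A_y$. Let $\mu=p(\cdot\mid s)$. For each $x\in I$, some change of $x$ from $s$ turns $\mu$ into $\mu r_x$ with $r_x\not\equiv1$.

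Of two distinct members $x,x'$ of $I$, at least one lies in $A_y$, so making both changes gives $\mu r_xr_{x'}$. All these conditionals sum to one, whence
$$E_\mu r_x=E_\mu r_xr_{x'}=1 .$$
The functions $1$ and $r_x-1$ for $x\in I$ are thus nonzero and mutually orthogonal in a space of dimension $k_y$. This gives $k_y\ge1+|A_y|+\mathbf 1[C_y\ne\emptyset]$. Exchanging the two DAGs gives the bound with $B_y$. □

Three states therefore suffice to confuse any two DAGs that differ by one reversal. With $d+1$ states, any two DAGs with the same skeleton and in-degrees at most $d$ are confusable. A star with $d$ leaves, directed inward and outward, shows that this number is sharp. For binary variables on a skeleton without short cycles, the criterion reduces to Proposition 1, because there $\delta(y)\ge3$ exactly when $y$ is the middle of a disputed triple.

Short cycles permit a second mechanism, in which several disputed triples cancel. For variables with values $\pm1$, take
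$$p\propto\exp\{\theta(xy_1+xy_2+zy_1-zy_2)\}.$$
Each of the pairs $(x,z)$ and $(y_1,y_2)$ is uniformly distributed, and its members are independent given the other pair. For small $\theta\ne0$, the expansion used above gives Adjacency-Faithfulness. So $p$ fits both $\{x,z\}\to\{y_1,y_2\}$ and its reversal, although $\delta=3$ everywhere. We now study cancellation in Gaussian models, with no restriction on the skeleton.

## 3 ONE COINCIDENCE

From here on, distributions are centered, nonsingular Gaussians. Let $M(G)$ be the set of covariance matrices Markov to $G$. Its dimension $N$ is the number of variables plus the number of edges. Every DAG has a faithful Gaussian distribution (Spirtes et al. 2000), so $G\le G^+$ if and only if $M(G)\subseteq M(G^+)$.

The matrices that fit both $G$ and $G'$ form a semi-algebraic set $C(G,G')$. We measure the number of coincidences needed to confuse the two DAGs by

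$$
c(G,G')=N-\dim C(G,G'),
$$

with $c=\infty$ if the set is empty.

**Definition 2 (Siblings).** *Two DAGs $G,G'$ with the same skeleton are* **siblings** *if $G\le G^+$ and $G'\le G^+$ for some DAG $G^+$ with exactly one more edge.*

For example, let $G$ be $y_1\to\{x,z\}\to y_2$ and let $G'$ be its reversal. Adding $x\to z$ makes them equivalent, so they are siblings. A member of $M(G)$ lies in $M(G')$ just when its correlations satisfy the one equation $\rho_{xy_1}\rho_{y_1z}=\rho_{xy_2}\rho_{y_2z}$. We shall show that every pair with $c=1$ arises in this way from a model with one more edge.

Parametrize $M(G)$ by $K=\Sigma^{-1}=LL^{\mathsf T}$. Here $L_{vv}>0$, the *edge variable* $L_{uv}$ is free when $u\to v$ in $G$, and all other entries are zero. Column $v$ encodes the structural equation $\sum_uL_{uv}X_u=\eta_v$, with independent standard normal errors. This is a semi-algebraic bijection from an open set $\Theta\subset\mathbb R^N$, which we identify with $M(G)$. Write $L_u$ for row $u$, and $\ell_{uv}$ for the variable of the edge between $u$ and $v$, whichever its direction.

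For distinct $u,v$ and $S\subseteq V\setminus\{u,v\}$, let $R=V\setminus(S\cup\{u,v\})$. Let $\Pi_R$ be the orthogonal projection onto the complement of the span of the rows $L_r$, $r\in R$. Define the polynomial

$$
\begin{aligned}
F_{uv|S}&=\det K_{R\cup\{u\},\,R\cup\{v\}}\\
&=\det(K_{RR})\,(K_{uv}-K_{uR}K_{RR}^{-1}K_{Rv})\\
&=\det(K_{RR})\,L_u\Pi_RL_v^{\mathsf T},
\end{aligned}\tag{1}
$$

where $u$ and $v$ are listed last. The Schur complement in the second line is an entry of the inverse covariance matrix of $S\cup\{u,v\}$. So $F_{uv|S}$ vanishes at a point of $\Theta$ exactly when $u\perp\!\!\!\perp v\mid S$.

The *order* of a nonzero polynomial is the least total degree of its terms in the edge variables. Its *initial form* is the sum of the terms of that degree. Under multiplication, orders add and initial forms multiply.

**Lemma 1.**

(a) *$F_{uv|S}$ is linear in row $u$ and in row $v$, and involves no row indexed by $S$. If $y\notin R$, then $(\Pi_R)_{yy}>0$ throughout $\Theta$.*

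(b) *If $u\to v$ in $G$, the initial form of $F_{uv|S}$ is $L_{uv}L_{vv}\prod_{r\in R}L_{rr}^2$.*

(c) *Suppose $u,v$ are the endpoints of a disputed triple and $S$ d-separates them in $G'$. Then $F_{uv|S}$ has order two and initial form*
$$\sum_y\pm m_y\,\ell_{uy}\ell_{yv},$$
*where the sum is over the disputed triples $\langle u,y,v\rangle$ and each $m_y$ is a monomial in the diagonal entries.*

*Proof.* The first sentence of (a) follows from (1). The matrix $L_{RR}$ is invertible, being triangular in a topological order. The unit vector at $y\notin R$ vanishes on $R$, so it cannot be a combination of the rows in $R$. This proves the second sentence.

The degree-one part $a_{uy}$ of an off-diagonal entry $K_{uy}$ is zero for a non-adjacent pair. For an edge it is $\ell_{uy}$ times the diagonal entry at the head. The degree-zero part of $K$ is $\operatorname{diag}(L_{yy}^2)$. Part (b) now follows from the second line of (1).

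For non-adjacent $u,v$ we have
$$K_{uv}=\sum_{y\in T}L_{uy}L_{vy},\tag{2}$$
where $T$ is their set of common children in $G$. By Proposition 2, their common neighbors in $R$ form the set $T'$ of common children in $G'$. The part of $F_{uv|S}$ of degree at most two is therefore
$$
\prod_{r\in R}L_{rr}^2\,\Bigg(\sum_{y\in T}\frac{a_{uy}a_{yv}}{L_{yy}^2}-\sum_{y\in T'}\frac{a_{uy}a_{yv}}{L_{yy}^2}\Bigg).
$$
Exactly the disputed triples survive the subtraction. □

By (b) and (c), $c(G,G')=0$ if and only if the DAGs are equivalent. The next step removes irrelevant sinks (variables without children), in the manner of Dor and Tarsi (1992).

**Lemma 2.** *Suppose $v$ is a sink of one of the two DAGs and lies on no disputed triple. Deleting $v$ from both preserves the disputed triples and does not increase $c$. If the smaller DAGs are siblings, so are $G$ and $G'$.*

*Proof.* The claim about disputed triples is immediate. Say $v$ is a sink of $G'$. In $G$, direct all edges at $v$ into $v$. The result is acyclic. Unshielded triples avoiding $v$ are untouched. Those containing $v$ now have their status in $G'$, which was also their status in $G$. By Proposition 1 we may thus assume that $v$ is a sink of both DAGs.

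A distribution fitting both is determined by its marginal on $V\setminus\{v\}$, which fits both smaller DAGs, and by the $\deg(v)+1$ parameters in the equation for $v$. Deleting $v$ lowers $N$ by that same number, so it cannot increase $c$. Finally, a witness $G^+$ for the smaller pair becomes a witness for the original pair when $v$ is attached as a sink with its original neighbors. □

Call a pair *reduced* if every sink of either DAG lies on a disputed triple.

**Lemma 3.** *If $G$ and $G'$ are confusable and not equivalent, no edge lies on every disputed triple. In particular, at least two triples are disputed.*

*Proof.* By Lemma 2 we may assume the pair is reduced. Suppose an edge $e$ lies on every disputed triple. Distinct triples with the same endpoints share no edge, so each pair of endpoints has at most one disputed triple.

Suppose a sink $v$, say of $G'$, is an endpoint of a disputed triple $\langle v,y,w\rangle$. Then $v$ and $w$ have no common child in $G'$, and hence $y$ is their only common child in $G$. For a distribution fitting both DAGs, applying (2) to each gives $0=K_{vw}=L_{vy}L_{wy}$. But a zero edge variable makes $y$ independent of one parent given the others, contrary to Adjacency-Faithfulness.

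So every sink of either DAG is the middle of a disputed triple and an endpoint of none. Take sinks $s$ of $G$ and $s'$ of $G'$. They are distinct, since a triple whose middle is a sink of both DAGs is not disputed. Both are incident to $e$, so $e=\{s,s'\}$. A disputed triple with middle $s$ then has $s'$ as an endpoint, a contradiction. □

Lemma 1 describes the equations near diagonal matrices, whereas a confusing distribution may have strong dependencies. The following lemma closes that gap. A positivity argument forces the equation of any confusing hypersurface to vanish at diagonal matrices.

**Lemma 4.** *Suppose some disputed triple is a collider in $G$. Let $f$ be an irreducible real polynomial in the entries of $L$ that vanishes on an $(N-1)$-dimensional subset of $C(G,G')$. Then:*

(a) *$f$ divides $F_{uv|S}$ whenever $S$ d-separates $u$ and $v$ in $G'$;*

(b) *all disputed triples have the same endpoints $x,z$;*

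(c) *the initial form of $f$ is $\sum_y\gamma_y\ell_{xy}\ell_{yz}$, summed over the disputed triples, where each $\gamma_y$ is a nonzero polynomial in the diagonal entries.*

*Proof.* The common zeros of two coprime polynomials in $N$ variables have dimension at most $N-2$. This gives (a).

Let $\langle x,y,z\rangle$ be disputed and a collider in $G$, and let $S$ d-separate $x$ and $z$ in $G'$. Then $y\in S$. Write $F_{xz|S}=fg$. Factors of a polynomial homogeneous in a group of variables are homogeneous in that group. So $f$ has degrees $i,j\in\{0,1\}$ in rows $x,z$, and $g$ has degrees $1-i,1-j$.

Let $f_0$ be the coefficient of $L_{xy}^iL_{zy}^j$ in $f$, and $g_0$ that of $L_{xy}^{1-i}L_{zy}^{1-j}$ in $g$. Both are polynomials in the other rows. Comparing coefficients of $L_{xy}L_{zy}$ in (1) gives

$$
f_0g_0=\det(K_{RR})(\Pi_R)_{yy}>0\quad\text{throughout }\Theta .
$$

If $i=j=0$, then $f=f_0$ has no zero in $\Theta$, which is false. So $i+j\ge1$. Also $g_0$ is nonzero at diagonal matrices, so it has order zero. Hence $g$ has order at most $2-i-j\le1$. Since $fg$ has order two, $f$ has order one or two.

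Now regard initial forms as polynomials in the edge variables over the field of rational functions of the diagonal entries. For each pair of endpoints of a disputed triple, the initial form of $f$ divides the quadratic form in Lemma 1(c).

Suppose $f$ has order one. A quadratic form with a linear factor has rank at most two. The form in Lemma 1(c) has rank $2m$ if it has $m$ terms, since the terms use disjoint variables. So each such form has one term, and the initial form of $f$ is a multiple of a single edge variable. That edge lies on every disputed triple, contradicting Lemma 3.

Thus $f$ has order two, and all these quadratic forms are proportional to its initial form. A monomial $\ell_{uy}\ell_{yv}$ determines its triple, so (b) and (c) follow. □

**Theorem 2 (One coincidence).** *For DAGs $G$ and $G'$ with the same skeleton, $c(G,G')=1$ if and only if they are siblings and at least two triples are disputed.*

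*Proof.* Suppose $c=1$. Lemma 3 gives two disputed triples. By Lemma 2 we may assume the pair is reduced. We still have $c=1$, because the disputed triples remain. Exchanging the DAGs if necessary, assume that some disputed triple is a collider in $G$.

By Lemma 1(c), a nonzero polynomial vanishes on $C(G,G')$. One of its irreducible factors $f$ vanishes on a subset of dimension $N-1$, so Lemma 4 applies. Let $x,z$ be the common endpoints, and let $y$ be a sink of $G$. It lies on a disputed triple, and it is neither $x$ nor $z$, since these have a common child in $G$. So $\langle x,y,z\rangle$ is disputed and a collider in $G$. By Lemma 4(c), $f$ involves both $L_{xy}$ and $L_{zy}$.

Take a topological order of $G'$, and name the endpoints so that $x$ precedes $z$. Then $y$ precedes $z$, because the triple is not a collider in $G'$. Move $y$ later, to the position immediately before $z$, and let $G''$ be the skeleton oriented by the new order. This changes the status of no unshielded triple:

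- Triples avoiding $y$ are untouched.
- A triple with endpoint $y$ is a non-collider in $G$ and is undisputed. Moving $y$ later keeps it a non-collider.
- A triple with middle $y$, other than $\langle x,y,z\rangle$, is a collider in $G$ and is undisputed. Moving $y$ later keeps it a collider.
- The triple $\langle x,y,z\rangle$ remains a non-collider.

So $G''$ is equivalent to $G'$. Add $x\to z$ to $G''$ to obtain a DAG $G^+$ with $G'\le G^+$. It remains to prove $G\le G^+$.

Let $u$ precede $v$ and be non-adjacent to it in $G^+$, and let $S$ consist of all the other predecessors of $v$. A Gaussian is Markov to $G^+$ exactly when all such statements $u\perp\!\!\!\perp v\mid S$ hold, since they express the vanishing of the appropriate regression coefficients. Each is a d-separation of $G''$, so $f$ divides $F_{uv|S}$. There are two cases.

- If $v$ precedes $y$, then $y\in R$. As $y$ is a sink of $G$, row $y$ of $L$ has only its diagonal entry. Subtracting multiples of this row clears the rest of column $y$ without changing the determinant in (1). So $F_{uv|S}$ does not involve $L_{xy}$.
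- Otherwise $x$ precedes $v$. If $u\ne x$, then $x\in S$. If $u=x$, then $v\notin\{y,z\}$, so $v$ follows $z$ and $z\in S$. By Lemma 1(a), $F_{uv|S}$ omits row $x$ or row $z$.

In both cases a multiple of $f$ omits a variable that occurs in $f$, so it is the zero polynomial. Hence $M(G)\subseteq M(G^+)$, and the DAGs are siblings.

Conversely, let $G^+$ witness that they are siblings. By Proposition 3, there is a DAG $G_1$ equivalent to $G'$ such that adding some edge $x\to z$ to $G_1$ gives a DAG equivalent to $G^+$. Let $S$ be the parent set of $z$ in $G_1$. It d-separates $x$ and $z$ in $G'$, and $M(G')$ is the subset of $M(G^+)$ where $x\perp\!\!\!\perp z\mid S$. Therefore $M(G)\cap M(G')$ is the zero set of $F=F_{xz|S}$ in $\Theta$.

Every other non-adjacent pair is d-separated in $G^+$ by some set, which then serves in both $G$ and $G'$. By Proposition 2, all disputed triples have endpoints $x,z$. Set the diagonal of $L$ to one and the vector of edge variables to $\varepsilon b$. By Lemma 1(c), $\varepsilon^{-2}F$ is a polynomial in $(\varepsilon,b)$ whose value at $\varepsilon=0$ is
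$$q(b)=\sum_y\pm b_{xy}b_{yz}.$$

There are at least two terms, so $q$ has a zero $b^*$ with every coordinate nonzero. Its gradient there is nonzero. For small $\varepsilon>0$, the implicit function theorem gives $b(\varepsilon)\to b^*$ at which $F$ vanishes with nonzero gradient. Near this point the zero set of $F$ has dimension $N-1$.

For each edge $u\to v$ and each $S'$, Lemma 1(b) shows that $\varepsilon^{-1}F_{uv|S'}\to b^*_{uv}\ne0$ at these points. So for small $\varepsilon$, Adjacency-Faithfulness holds at the point and in a neighborhood of it. Hence $c=1$. □

The proof also decides whether $c=1$ in polynomial time. Reduce the pair, check that there are at least two disputed triples and that they share their endpoints, construct $G^+$, and test $G\le G^+$ by d-separation.

The last test cannot be omitted. Let $G$ consist of $w\to x\to y_1\to z\to y_2$ together with $w\to y_2\leftarrow x$. Obtain $G'$ by reversing $y_1\to z$ and $x\to y_2$. The only disputed triples are $\langle x,y_1,z\rangle$ and $\langle x,y_2,z\rangle$. Yet $G'$ makes $w$ and $z$ independent, while in any distribution fitting $G$ their covariance is a product of nonzero factors. So this pair is not confusable at all.

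**Corollary 1 (At most two classes).** *For every DAG $G$ there is a semi-algebraic subset of $M(G)$ of codimension at least two, outside which a distribution fitting $G$ fits at most one other equivalence class. That class consists of siblings of $G$.*

*Proof.* Discard the finitely many sets $C(G,G')$ with $c\ge2$. By Theorem 2, it remains to show that the distributions fitting three pairwise non-equivalent DAGs form a set of dimension at most $N-2$.

Suppose the dimension is $N-1$. Use the parametrization of one of the three with the most unshielded colliders. Each of the other two lacks one of its colliders. As before, some irreducible $f$ vanishes on an $(N-1)$-dimensional part of the set. By Lemma 4(c), the initial form of $f$ lists the triples that either of the other two DAGs disputes with the first. So those two have the same unshielded colliders and are equivalent, a contradiction. □

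An e-pattern can overstate this ambiguity exponentially. Let the skeleton on $x,z,y_1,\dots,y_m$, with $m\ge2$, lack only the edge between $x$ and $z$. Any two acyclic orientations are siblings. Choose two that dispute all $m$ unshielded triples. On a distribution fitting both, CPC marks every triple, and its output represents $2^m$ equivalence classes. Off a lower-dimensional subset of these distributions, exactly two classes fit.

## 4 SEVERAL COINCIDENCES

The positivity in Lemma 1(a) also shows that disagreements spread over a graph require many coincidences.

**Theorem 3 (Lower bound).** *Let $\tau$ be the least size of a set of variables containing an endpoint of every disputed triple that is a collider in $G$. Then $c(G,G')\ge\tau$. Consequently, if the skeleton has maximum degree $d\ge2$, at most $2d(d-1)\,c(G,G')$ triples are disputed.*

*Proof.* Order the rows of $L$ by a topological order of $G'$. Consider a disputed triple $\langle x,y,z\rangle$ that is a collider in $G$, with $x$ before $z$. Let $R$ be the set of variables after $z$. Then $y\notin R$, and the Markov condition for $G'$ gives $L_x\Pi_RL_z^{\mathsf T}=0$ on $C(G,G')$. Put $\alpha=(\Pi_RL_z^{\mathsf T})_y$.

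- If $\alpha\ne0$, the equation determines $L_{xy}$ from the rest of row $x$ and the later rows.
- If $\alpha=0$, then since $(\Pi_R)_{yy}>0$, this equality determines $L_{zy}$ from the rest of row $z$ and the later rows.

Partition $C(G,G')$ into finitely many semi-algebraic pieces according to which triples have $\alpha=0$. On each piece, every triple under consideration designates an entry in the row of one of its endpoints. At least $\tau$ rows contain a designated entry. Choose one such entry in each of these rows.

The chosen entries can be recovered from the remaining coordinates, working from the last row to the first. Forgetting them is thus injective on the piece, whose dimension is therefore at most $N-\tau$.

For the last claim, name the DAGs so that at least half of the disputed triples are colliders in $G$. Each variable is an endpoint of at most $d(d-1)$ triples. □

Disjoint copies of the example after Definition 2 attain $c=\tau$ for every $\tau$. When the number of coincidences is unrestricted, our question contains a classical one, that of describing the zero patterns of orthogonal matrices (Beasley et al. 1993).

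**Proposition 4.** *Let $V$ be the disjoint union of $X$ and $Y$. Suppose $G$ has no isolated variable and all its edges run from $X$ to $Y$. Then $G$ is confusable with its reversal if and only if some real orthogonal matrix, with rows indexed by $X$ and columns by $Y$, is nonzero exactly on the edges.*

*Proof.* After standardization, the covariance matrices Markov to both DAGs are the positive definite matrices
$$\begin{pmatrix}I&A\\A^{\mathsf T}&I\end{pmatrix}$$
for which $A$ vanishes off the edges and both $D=AA^{\mathsf T}$ and $D'=A^{\mathsf T}A$ are diagonal. Indeed, $A$ holds the regression coefficients in either direction, and $I-D$ and $I-D'$ are the residual covariances.

Adjacency-Faithfulness makes $A$ nonzero on every edge, so $D$ and $D'$ have positive diagonals. From $DA=AD'$ we get $Q:=D^{-1/2}A=AD'^{-1/2}$. These two expressions give $QQ^{\mathsf T}=I$ and $Q^{\mathsf T}Q=I$.

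Conversely, take $A=\varepsilon Q$. Every partial covariance of adjacent $x\in X$ and $y\in Y$ is $\varepsilon Q_{xy}+O(\varepsilon^2)$, which is nonzero for small $\varepsilon>0$. □

For the complete bipartite skeleton with $n$ variables on each side, $DA=AD'$ forces $A$ to be a scalar multiple of an orthogonal matrix. Hence
$$c=n^2-1-\binom n2 .$$
At $n=3$ this gives $c=5$. But all six non-adjacent pairs are endpoints of disputed triples, so by Proposition 2 a DAG whose model contains both must add six edges. Theorem 2 therefore does not extend by simply allowing one extra edge per coincidence.

## 5 CONCLUSION

What is lost by giving up Faithfulness for Adjacency-Faithfulness depends on the family of distributions. With enough discrete states, any orientation of a skeleton can imitate any other. In Gaussian models a single coincidence is far less damaging. It produces at most one rival equivalence class, which is reached by adding an edge, passing to an equivalent DAG, and deleting that edge again. The triples in dispute share their endpoints and change status together, a dependence that separate marks on triples cannot express.

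Two cases remain unclassified here: discrete variables with few states on skeletons with short cycles, and Gaussian pairs with $c\ge2$. For the latter, it would be useful to know whether the number of extra edges needed for a common containing model is bounded by some function of $c$ alone. Our results also concern population distributions. They suggest that a search procedure facing a near tie should examine siblings first, but we have not tested this on finite samples.
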